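# Service Deployment with a Blended Workforce: How Many Services Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that uses both employees and contractors must decide how many services to sell. We study this decision in a Markovian many-server queue with $J$ workforces and market size $\Lambda$, and measure a deployment by its steady-state loss against the fluid optimum. The objective is profit when only waiting costs are private, or welfare when preferences are multidimensional. We assume that the fluid optimum uses every workforce and that near-ties between options are no more common than under a bounded density. We also assume that customers with almost no waiting cost, if there are any, have a clear best workforce, and that some workforce has no such customers.

Under these conditions we find, for every fixed $m$, the order of the smallest loss attainable with $m$ posted-price services and arbitrary dispatch. For $m\ge J$ it is the value of a bottleneck connection problem on a hypergraph. We also prove that $2J$ posted services come within a constant factor of the smallest loss of any dynamic mechanism. With employees and contractors of different speeds and uniform waiting costs, two or three services lose $\Theta(\Lambda^{1/2})$ in profit, four lose $\Theta(\Lambda^{1/3})$, and no mechanism improves on that order. With sufficiently rich tastes over workforces, $m>J$ services lose $\Theta(\Lambda^{d/(2d+1)})$ in welfare, where $d=\lceil J/(m-J)\rceil$.

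*Key words:* blended workforce, service proliferation, menu size, flexible products, many-server queues, mechanism design

## 1. Introduction

Many delivery and mobility platforms draw on more than one workforce. Employees receive an hourly wage, while contractors are paid by the job and choose whether to participate. The same platforms sell several services, such as express delivery, regular delivery, and discounted delivery for customers who are in no hurry. The two choices interact. A customer's purchase tells the service provider (SP) how costly it would be to delay her order or to hand it to another workforce.

Lu, Weng, and Xiao (2024) formulate this joint problem as *service deployment*. They attach one service to employees and one to contractors, and determine when the SP should operate either or both. Their optimal staffing under a single service carries a square-root safety capacity. They also prove that sending orders across workforces with fixed probabilities adds no profit, and they ask how disclosing waiting information would affect a blended workforce.

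Their analysis takes the number of services as given: one for each workforce. An SP could sell more services, dispatch according to congestion, change prices in real time, or run auctions. We ask how much these options can gain and how long a menu is needed to obtain that gain.

### 1.1. Our Approach and Contributions

We address three questions.

1. How well can the SP do with $m$ posted-price services?
2. How many posted services are needed to compete with the best dynamic mechanism?
3. What should the additional services be?

We keep the labor model of Lu et al. (2024), use a many-server queue in place of their single-server approximation, and allow $J$ workforces. Dispatch is unrestricted and may include declining orders. The *loss* of a deployment is its steady-state shortfall from a fluid benchmark in a large market.

The results require two assumptions, stated in Section 2. Every workforce is used in the benchmark, and near-ties between options are not unusually common. Very patient customers have a clear best workforce, and at least one workforce has none of them.

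Theorem 1 gives matching upper and lower bounds on the loss for every fixed $m$. Of the $m$ services, $J$ are needed to send customers to the right workforces. Each remaining service can link a set of options by attracting customers who are almost indifferent among them. The links must connect all workforces to a way of shedding load, which means declining or postponing orders. The most expensive link then determines the loss.

Theorem 2 shows that $2J$ posted services attain the optimal order among all dynamic mechanisms. Surge prices, queue disclosure and auctions can reduce the remaining loss by at most a constant factor.

Table 1 lists three consequences. Its first row includes the multi-server version of the model of Lu et al. (2024) when the two workforces differ in speed and both are used. There a third service leaves the order of the loss unchanged, and a fourth brings it to the best possible order. The four services are *standby*, *standard*, *flexible* and *express*.

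**Table 1. Smallest loss with $m\ge J\ge 2$ services**

| Private information | Objective | Order of the loss |
|---|---|---|
| Waiting cost (Corollary 1) | Profit | $\Lambda^{1/2}$ if $m<2J$; $\Lambda^{1/3}$ if $m\ge 2J$ |
| Waiting cost and service value (Corollary 2) | Welfare | $\Lambda^{1/2}$ if $m<3J/2$; $\Lambda^{2/5}$ if $3J/2\le m<2J$; $\Lambda^{1/3}$ if $m\ge 2J$ |
| Waiting cost and a value for each workforce (Corollary 3) | Welfare | $\Lambda^{1/2}$ if $m=J$; $\Lambda^{d/(2d+1)}$ with $d=\lceil J/(m-J)\rceil$ if $m>J$ |

*Note.* Each row assumes densities bounded above and below. The first two assume distinct speeds. The last two assume waiting costs bounded away from zero and a wide enough range of values.

Theorem 3 extends both theorems to profit with multidimensional types, provided demand has constant elasticity and the lowest types are priced out.

### 1.2. Literature Review

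Four lines of work are closest to ours.

**Blended workforces.** Dong and Ibrahim (2020) and Lobel et al. (2024) compare employees, contractors and mixtures of the two for a single service. Lu et al. (2024) add customer choice between two services. We make the size of the menu a decision and compare menus with all dynamic mechanisms.

**Price/lead time differentiation.** Afèche and Pavlin (2016) and Maglaras et al. (2018) design incentive-compatible menus for a single pool of capacity. Nazerzadeh and Randhawa (2018) show that two grades are nearly optimal in a large single-server system. Gurvich et al. (2019) study how the number of priority classes affects efficiency. In our model the need for additional services comes from balancing workforces that customers regard as different.

**Dynamic pricing in large queues.** The cube-root order is known from dynamic pricing. Kim and Randhawa (2018) identify it in a single-server queue. Qu and Varma (2026) prove it optimal there among all queue-length-dependent arrival controls. Varma et al. (2023) attain it in two-sided networks by switching between two arrival rates, and our dispatch rule uses the same kind of two-rate drift. Che and Choi (2025) derive an optimal dynamic auction for a single queue. In these papers admission responds to congestion through prices or reported values. We ask what a fixed, finite menu can achieve. To our knowledge, the characterization by menu size, the threshold $2J$ and the resulting sequence of exponents are new.

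**Flexible products and pooling.** Flexible and opaque products let a seller choose the resource after the sale (Gallego and Phillips 2004, Elmachtoub et al. 2019, Freund et al. 2023). The role of connectivity in pooling goes back to Jordan and Graves (1995) and Harrison and López (1999). Afèche et al. (2022) and Caldentey et al. (2025) design matching topologies and service menus that trade matching rewards against delay, with finitely many customer classes. With a continuum of types, a link can be made cheap by selling it to few customers. Our exponents come from how thin each link can be.

**Outline.** Section 2 gives the model. Section 3 states the main theorems, Section 4 applies them, and Section 5 extends them. Section 6 concludes. All proofs are in the appendices.

## 2. Problem Formulation

There are $J$ workforces. Every customer ends with one of $J+1$ *options*: service by a workforce $j\in\{1,\dots,J\}$, or no service, denoted by $0$.

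**Customer behavior.** Customers arrive as a Poisson process of rate $\Lambda$. Their private types $\omega=(v_1,\dots,v_J,\theta)$ are independent and identically distributed, with $\theta\ge0$. A customer who receives option $j$, spends time $W$ in the system and pays $p$ has utility $v_j-\theta W-p$, where $v_0=0$. Balking yields zero.

**Workforces.** The SP chooses a constant integer number $k_j$ of agents in workforce $j$. Service times are exponential with rate $\mu_j$, and an agent who starts an order finishes it. Labor costs $\Lambda G_j(k_j/\Lambda)$ per hour, where $G_j$ is convex, $G_j(0)=0$, and $G_j$ may be infinite beyond a supply limit.

Both labor types of Lu et al. (2024) have this form. Employees with hourly wage $w_s$ have $G_s(y)=w_sy$. Contractors come from a pool of size $K=\kappa\Lambda$ with reservation rates uniform on $[0,1]$. Attracting $k_o$ of them requires a per-service wage that yields hourly earnings $k_o/K$. Hence $G_o(y)=y^2/\kappa$ for $y\le\kappa$.

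**Service deployment.** A *mechanism* consists of staffing levels and any non-anticipating operating rule. It may quote history-dependent prices, disclose information, collect reports, hold orders, idle agents and cancel waiting orders.

We evaluate a mechanism in the steady state of a customer equilibrium selected by the SP. Formally, arrivals, decisions and completions are jointly stationary. Given the history, arrivals are Poisson with independent types, and each busy agent of workforce $j$ finishes at rate $\mu_j$. Mean queue lengths, waiting costs and payments are finite.

An *$m$-service menu* is a mechanism that posts at most $m$ services at fixed prices $p_i$. A customer buys one service or balks, without seeing the state of the system, and takes no further action. The SP observes only her choice but is otherwise free in dispatching. Suppose service $i$ leads to workforce $j$ with probability $q_{ij}$ and has mean lead time $W_i$. Its utility is then
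$$\sum_{j}q_{ij}v_j-\theta W_i-p_i .$$

**Objectives.** We treat two objectives together. Each has an *effective waiting cost* $h$.

- *Profit.* The values $v_j$ are common to all customers, and $\theta$ has a positive density $f$ and distribution function $F$ on $[\theta_0,1]$. We set $h=\theta+F(\theta)/f(\theta)$ and assume that it increases in $\theta$.
- *Welfare.* Types have any distribution with bounded support, payments are transfers, $G_j$ is the social cost of labor, and $h=\theta$.

**Benchmark.** If there were no queueing and no idleness, the best value per unit of market size would be
$$\bar\pi=\max_{\chi}\ \mathsf E\sum_{j=1}^J\chi_j(\omega)\Big(v_j-\frac h{\mu_j}\Big)-\sum_{j=1}^JG_j\Big(\frac{\mathsf E\chi_j(\omega)}{\mu_j}\Big),\tag{1}$$
where $\chi_j\ge0$ and $\sum_j\chi_j\le1$. The *loss* of a mechanism is $\Lambda\bar\pi$ minus its objective. Let $L_m$ be the infimum of the loss over $m$-service menus, and $L^*$ its infimum over all mechanisms. Order notation refers to $\Lambda\to\infty$ with everything else fixed, including $m$.

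**Assumption 1 (Every workforce is used).** Problem (1) has a solution with $y_j=\mathsf E\chi_j/\mu_j>0$ for every workforce $j$. Each $G_j$ is twice continuously differentiable near $y_j$, and $g_j=G_j'(y_j)>0$.

Define the net value $s_j$ and the *mismatch cost* $r_j$ of each option by
$$s_0=0,\qquad s_j=v_j-\frac{h+g_j}{\mu_j}\quad(j\ge1),\qquad r_j=\max_{0\le j'\le J}s_{j'}-s_j .$$
For a set $S$ of options, let $r_S=\max_{j\in S}r_j$. A customer with small $r_S$ can be given any option in $S$ at little cost.

**Assumption 2 (Ties and patient customers).** Almost surely $h>0$, and there are constants $M,\eta>0$ with the following properties.

(a) For distinct options $j,j'$ and all $\varepsilon>0$, $\Pr(r_{\{j,j'\}}\le\varepsilon)\le M\varepsilon$.

(b) Each workforce $j$ is of one of two kinds. It is *buffered* if $\Pr(r_j\le\varepsilon,\ h\le\varepsilon)\ge\varepsilon/M$ for all $\varepsilon\in(0,1]$. It is *unbuffered* if $\Pr(r_j\le\eta,\ h\le\eta)=0$. At least one workforce is unbuffered.

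(c) For distinct workforces $j,j'$, $\Pr(r_{\{j,j'\}}\le\eta,\ h\le\eta)=0$.

Part (a) holds whenever the differences $s_j-s_{j'}$ have bounded densities. Parts (b) and (c) hold automatically when waiting costs are bounded away from zero. They are included so that $\theta$ may also reach zero, as it does in Lu et al. (2024). Part (a) excludes two workforces that customers cannot tell apart, such as employees and contractors of equal speed and quality.

## 3. Optimal Service Deployment

### 3.1. Dedicated Services

We begin with the customary design. A menu has *static routing* if each order's option is drawn on arrival from a distribution that depends only on the service bought.

**Proposition 1 (Static routing).** *Under either objective and Assumptions 1 and 2, the smallest loss among menus of any size with static routing is $\Theta(\Lambda^{1/2})$. This order is attained by one first-come-first-served service for each workforce.*

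The upper bound is square-root staffing (Borst et al. 2004). The lower bound agrees with the finding of Lu et al. (2024) that fixed routing probabilities do not help. Any improvement in order requires dispatch that reacts to congestion.

### 3.2. Menus of $m$ Services

Suppose the SP wants to keep a workforce's queue and idleness of order $x$. Arrivals and completions occur at rate of order $\Lambda$, so the SP must be able to redirect a flow of order $\Lambda/x$. This is a share $1/x$ of the market. For the total mismatch cost to be of order $x$ as well, each redirected customer may cost at most about $x^2/\Lambda$.

This suggests a definition. For a set $S$ of at least two options, its *link cost* is
$$b_S=\min\Big\{x\in[\Lambda^{1/3},\Lambda^{1/2}]:\ \Pr\Big(r_S\le\frac{x^2}{\Lambda}\Big)\ge\frac1x\Big\},\tag{2}$$
with $b_S=\Lambda^{1/2}$ if there is no such $x$.

There is one exception. A buffered workforce $j$ can shed load by postponing its patient customers. We then call $\{0,j\}$ a *standby pair* and set $b_{\{0,j\}}=\Lambda^{1/3}$.

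Given a family $\mathcal F$ of sets of options, join two options whenever they lie in a common member of $\mathcal F$. The family is *connecting* if the resulting graph on $\{0,\dots,J\}$ is connected. Let $B_J=\Lambda^{1/2}$, and for $m>J$ let
$$B_m=\min\Big\{\max_{S\in\mathcal F}b_S:\ \mathcal F\text{ is connecting},\ |\mathcal F|\le m-J\Big\}.\tag{3}$$

**Theorem 1 (Optimal loss with $m$ services).** *Under either objective and Assumptions 1 and 2, $L_m=\Theta(\Lambda)$ for $m<J$, and $L_m=\Theta(B_m)$ for every fixed $m\ge J$.*

The upper bound is constructive. The menu has one *core* service for each workforce and at most one small service for each set in an optimal family. The family is arranged as a tree rooted at option $0$. There are two kinds of small service.

- A *flexible* order tries one workforce. If no agent there is idle, it goes to that workforce's parent in the tree, or is declined if the parent is $0$.
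- A *standby* order waits until its workforce has nothing else to do.

Each small service attracts a share of order $1/B_m$ of the market.

The lower bound has three steps. First, $J$ services must each be devoted almost entirely to one workforce. Second, the other services must connect all options, since an isolated group of workforces cannot absorb its own fluctuations. Third, the SP cannot distinguish among the buyers of a service. A service that is dispatched to several options is therefore cheap only if its typical buyer is nearly indifferent among all of them.

### 3.3. Posted Menus vs Dynamic Mechanisms

**Theorem 2 ($2J$ services suffice).** *Under either objective and Assumptions 1 and 2, $L^*=\Theta(B_{2J})$. Consequently $L_{2J}=\Theta(L^*)$.*

With $2J$ services the SP can afford a separate service for every edge of a spanning tree. The proof shows that the most expensive edge of the best tree marks a cut that no mechanism can cross more cheaply, up to a constant factor.

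At the level of orders, this answers the disclosure question of Lu et al. (2024) for the markets covered here. Once the menu has $2J$ services, real-time information and prices can reduce the loss by at most a constant factor.

## 4. Value of Service Proliferation

We now evaluate (3) in three markets. In each of them, when $J\ge2$, no menu with fewer than $2J$ services attains the optimal order.

### 4.1. Private Waiting Cost

**Corollary 1 (Two services for each workforce).** *Consider profit with $\theta_0=0$, and suppose $h$ has a density bounded above and below on an interval $[0,\bar h]$. Suppose there are $J\ge2$ workforces with distinct speeds and Assumption 1 holds. Then*
$$L_m=\Theta(\Lambda^{1/2})\quad(J\le m<2J),\qquad L_m=\Theta(\Lambda^{1/3})\quad(m\ge2J),\qquad L^*=\Theta(\Lambda^{1/3}).$$
*The optimal order is attained by $2J$ services that never decline an order.*

Take the specification of Lu et al. (2024), with a common value $V$ and uniform $\theta$, so that $h=2\theta$. Let $\Delta=1/\mu_s-1/\mu_o\ne0$. When $V$ is large enough for the whole market to be served, the first-order condition of (1) gives contractors the share
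$$\frac{w_s/\mu_s+2\max\{\Delta,0\}}{2|\Delta|+2/(\kappa\mu_o^2)} .$$
Assumption 1 holds whenever $w_s>0$ and this share is below $\min\{1,\kappa\mu_o\}$.

For example, let $V=2$, $\mu_s=1$, $\mu_o=2$ and $w_s=\kappa=1/2$. In the benchmark, employees serve $\theta<1/4$ and contractors serve the rest. Table 2 shows an order-optimal menu.

**Table 2. Four services for two workforces**

| Service | Buyers | Dispatch |
|---|---|---|
| Standby | $\theta=O(\Lambda^{-1/3})$ | Employees, low priority |
| Standard | Other $\theta$ below about $1/4$ | Employees |
| Flexible | $\theta=1/4+O(\Lambda^{-1/3})$ | An idle contractor if there is one, otherwise employees |
| Express | Other $\theta$ above about $1/4$ | Contractors |

The two small services are complements. The flexible service passes the fluctuations of the fast workforce to the slow one. The standby service lets the slow workforce store those fluctuations cheaply. With only one of them, the loss remains of square-root order.

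### 4.2. Private Waiting Cost and Service Value

**Corollary 2 (Three regimes).** *Consider welfare with $v_1=\dots=v_J=V$, where $(V,\theta)$ has a density bounded above and below on $[\underline V,\overline V]\times[\theta_0,1]$ and $\theta_0>0$. Suppose there are $J\ge2$ workforces with distinct speeds, Assumption 1 holds, and $\underline V<\min_j(\theta+g_j)/\mu_j<\overline V$ for all $\theta\in[\theta_0,1]$. Then $L^*=\Theta(\Lambda^{1/3})$ and*
$$L_m=\begin{cases}\Theta(\Lambda^{1/2}),&J\le m<3J/2,\\ \Theta(\Lambda^{2/5}),&3J/2\le m<2J,\\ \Theta(\Lambda^{1/3}),&m\ge2J.\end{cases}$$

With employees and contractors, a third service now helps. It is sold to customers who are nearly indifferent among both workforces and going without service. Such customers are scarce, which is why the exponent is $2/5$ and not $1/3$.

### 4.3. Private Tastes over Workforces

**Corollary 3 (A sequence of exponents).** *Consider welfare with $\theta\in[\theta_0,1]$ and $\theta_0>0$, and let Assumption 1 hold. Suppose that, given $\theta$, the vector $(v_1,\dots,v_J)$ has a density uniformly bounded above and below on a fixed box. Suppose also that the interior of this box contains $((\theta+g_j)/\mu_j)_{j=1}^J$ for all $\theta\in[\theta_0,1]$. Then $L^*=\Theta(\Lambda^{1/3})$, and for $m>J$,*
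$$L_m=\Theta\big(\Lambda^{d/(2d+1)}\big),\qquad d=\Big\lceil\frac J{m-J}\Big\rceil .$$

With four workforces, for example, menus of $4,5,6,7,8$ services have exponents $1/2,\ 4/9,\ 2/5,\ 2/5,\ 1/3$.

## 5. Extension: Profit with Multidimensional Types

Profit maximization with multidimensional types is difficult even without congestion. Constant-elasticity demand is a tractable case, through the integration along rays of Armstrong (1996).

Let $\omega=t\xi$, where the vector $\xi$ is bounded. The scale $t\ge1$ is independent of $\xi$, with $\Pr(t>z)=z^{-\nu}$ for some $\nu>1$. In (1) and all later definitions, replace $v_j$ by $(1-1/\nu)v_j$ and set $h=(1-1/\nu)\theta$.

**Theorem 3 (Constant-elasticity demand).** *Suppose Assumptions 1 and 2 hold in this market. Suppose also that, for some $\delta_0>0$, every workforce has $s_j\le-\delta_0$ whenever $t\le1+\delta_0$. Then Theorems 1 and 2 hold for profit.*

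For example, let $v_1=v_2=t$, and let $\theta/t$ be uniform on an interval bounded away from zero. Suppose the speeds differ and the point where $s_1=s_2=0$ is interior to the support of the types. Given $t$, each difference of net values is affine in $\theta/t$ with slope bounded away from zero, so Assumption 2 holds. As $\varepsilon\to0$, $\Pr(r_S\le\varepsilon)$ is $\Theta(\varepsilon)$ for each pair and $\Theta(\varepsilon^2)$ for the triple. Under the remaining conditions of Theorem 3, two, three and four services therefore lose profit of order $\Lambda^{1/2}$, $\Lambda^{2/5}$ and $\Lambda^{1/3}$.

## 6. Concluding Remarks

A menu sorts customers among workforces, and it also identifies the customers who can cheaply be moved or postponed. Under our assumptions, sorting takes $J$ services, and at most $J$ more are needed to reach the optimal order of loss. Formula (3) gives the cost of stopping in between.

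The results concern orders of growth. They do not identify the leading constants, or the market size at which a longer menu starts to pay. They also leave open markets in which every workforce is buffered, contractor turnout is random, or the SP cannot select the customer equilibrium.

## Appendix A. Supplemental Lemmas

Throughout, $\Lambda$ is large and $\bar\mu=\max_j\mu_j$. The positive constants $c$ and $C$ may change from line to line. They depend only on the market and, where relevant, on $m$.

Let $\Omega_j$ be the set of types whose unique best option is $j$, meaning that $r_{j'}>0$ for all $j'\ne j$. Ties have probability zero by Assumption 2(a). The first-order condition of (1) says that the fluid solution almost surely assigns a best option. Hence $\Pr(\Omega_j)=\mu_jy_j>0$ for each workforce $j$, and
$$\bar\pi=\mathsf E\max_{0\le j\le J}s_j+\sum_{j=1}^J\big(g_jy_j-G_j(y_j)\big).\tag{A-1}$$

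Fix $\delta\in(0,1]$ such that, for every workforce $j$, the set
$$\Omega_j'=\{h\ge\delta,\ r_{j'}\ge\delta\text{ for all options }j'\ne j\}\subseteq\Omega_j$$
has positive probability.

The *virtual surplus* $\Phi$ of a mechanism is defined as follows. Credit each customer with the value she receives minus $h$ times her time in the system. Then $\Phi$ is the hourly total of these credits minus the labor cost.

**Lemma A-1 (Incentives).**

*(a) Under either objective, a mechanism's objective is at most $\Phi$.*

*(b) Suppose customers are sorted into $m$ services and balking by a possibly randomized rule that depends only on type, ignoring incentives. Suppose dispatch observes only the service. Then there is an $m$-service menu with the same staffing, order rates and dispatch whose objective is at least the virtual surplus of this arrangement.*

*Proof.* (a) For welfare the two quantities coincide. For profit we use the argument of Myerson (1981). Let $a(\theta)$, $W(\theta)$ and $p(\theta)$ be the expected value received, time in the system and payment of type $\theta$. Let $U=a-\theta W-p$. Any type can imitate any other, so
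$$U(\theta)\ge U(\theta')+(\theta'-\theta)W(\theta').$$
Therefore $U(\theta)=U(1)+\int_\theta^1W$, and
$$\mathsf Ep=\mathsf E[a-hW]-U(1).\tag{A-2}$$
Participation gives $U(1)\ge0$.

(b) Treat balking as a choice $i=0$ with $q_{0j}=W_0=0$, and drop choices that have share zero. The quantities $q_{ij}$ and $W_i$ depend on the sorting only through the shares. We may therefore replace the sorting by one with the same shares that maximizes $\mathsf E[\sum_jq_{ij}v_j-hW_i]$. This does not decrease $\Phi$. It remains to support such a sorting with prices.

For welfare we use Kantorovich duality (Villani 2009, Theorem 5.10), in the following form. Consider finitely many destinations with prescribed shares, and payoffs that are continuous and integrable in the type. Then an optimal sorting exists. Moreover, there are numbers $p_i$ such that almost every type is sent to a destination that maximizes its payoff minus $p_i$.

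Use these numbers as prices. If balking has a positive share, shift all of them so that $p_0=0$. Otherwise shift them until all utilities are nonnegative, which is possible because types are bounded.

For profit, the term $\sum_jq_{ij}v_j$ does not depend on type, and $h$ increases in $\theta$. An optimal sorting therefore assigns consecutive intervals of $\theta$ to the choices in order of decreasing $W_i$, with balking last. Choose prices that make each boundary type indifferent and give $U(1)=0$. By single crossing, the sorting is an equilibrium. By (A-2), its profit equals its virtual surplus. ∎

Let $R$ be the hourly total of the mismatch costs of the options that customers receive, including balking. Let $H$ be the expected sum of $h$ over waiting customers. Let $I_j$ be the number of idle agents in workforce $j$.

**Lemma A-2 (Loss decomposition).** *In steady state,*
$$\Lambda\bar\pi-\Phi=R+H+\sum_jg_j\mathsf EI_j+\Lambda\sum_j\Big[G_j\Big(\frac{k_j}\Lambda\Big)-G_j(y_j)-g_j\Big(\frac{k_j}\Lambda-y_j\Big)\Big].\tag{A-3}$$
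*Every term on the right is nonnegative.*

*Proof.* By Little's law, time spent waiting reduces $\Phi$ by $H$ per hour. A service by workforce $j$ contributes $v_j-h/\mu_j=s_j+g_j/\mu_j$ in expectation. Such services occur at rate $\mu_j(k_j-\mathsf EI_j)$. Thus
$$\Phi=\Lambda\,\mathsf E\max_js_j-R+\sum_jg_j(k_j-\mathsf EI_j)-H-\Lambda\sum_jG_j(k_j/\Lambda).$$
Subtract this from $\Lambda$ times (A-1). The last term of (A-3) is nonnegative by convexity. ∎

In all lower bounds we write
$$\ell=1+\Lambda\bar\pi-\Phi .$$
The loss is at least $\ell-1$. By (A-3), $R\le\ell$, $H\le\ell$ and $\mathsf EI_j\le C\ell$.

**Lemma A-3 (Cost of balancing).** *Fix a set $A$ of workforces. Fix a class of customers, identified on arrival, whose arrivals are Poisson with rate $a$ given the history. Let $Q$ be the number of class customers waiting, and let $I=\sum_{j\in A}I_j$. Call it an exchange when a class customer receives an option outside $A$, or when another customer starts service in $A$. If exchanges occur at rate $u$, then*
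$$u+\bar\mu\,\mathsf EI\ \ge\ \frac a{8\,\mathsf E[Q+I]+6}.$$

*Proof.* Let $X=Q-I$. Treat every decision as occurring just after any arrival or completion at the same instant. In particular, a balking customer joins the queue and leaves it at once. Then $X$ changes in three ways only:

- It rises by one at class arrivals, which have intensity $a$.
- It falls by one at completions in $A$, which have intensity $a'=\sum_{j\in A}\mu_j(k_j-I_j)$.
- It moves by one at each exchange.

Let $\psi$ be a 1-Lipschitz function on the integers. By stationarity, $\psi(X)$ has zero expected change over one hour. Hence
$$\Big|\mathsf E\big[a(\psi(X+1)-\psi(X))+a'(\psi(X-1)-\psi(X))\big]\Big|\le u.\tag{A-4}$$

Taking $\psi(z)=z$ gives $|a-\mathsf Ea'|\le u$. Also $\mathsf E|a'-\mathsf Ea'|\le2\bar\mu\,\mathsf EI$. Therefore $\mathsf E|a'-a|\le u+2\bar\mu\,\mathsf EI$.

Now let $N=\lceil2\mathsf E|X|\rceil$. Take $\psi(z)=z^2/(2N+1)$ for $|z|\le N+1$, continued with slopes $\pm1$ outside this range. This function is 1-Lipschitz. Its second difference is $2/(2N+1)$ for $|z|\le N$ and zero elsewhere. By Markov's inequality, $\Pr(|X|\le N)\ge1/2$. So (A-4) gives
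$$\frac a{2N+1}\le u+\mathsf E|a'-a|\le2u+2\bar\mu\,\mathsf EI.$$
Finally, $2N+1\le4\mathsf E[Q+I]+3$. ∎

**Lemma A-4 (Cut inequality).** *For every mechanism, every nonempty set $A$ of unbuffered workforces and every $\varepsilon>0$,*
$$\Lambda\sum_{j\in A}\ \sum_{j'\in\{0,\dots,J\}\setminus A}\Pr(r_{\{j,j'\}}\le\varepsilon)+\frac\ell\varepsilon+C\ell\ \ge\ \frac{c\Lambda}\ell.\tag{A-5}$$
*In particular, $\ell\ge c\Lambda^{1/3}$.*

*Proof.* Apply Lemma A-3 to the class $\bigcup_{j\in A}\Omega_j$, whose rate is at least $c\Lambda$. Its members have $h>\eta$ almost surely, so $\mathsf E[Q+I]\le C\ell$.

In an exchange, the customer's best option and the option she receives lie on opposite sides of $A$. Exchanges with mismatch cost above $\varepsilon$ occur at rate at most $\ell/\varepsilon$. In every other exchange, the customer has $r_{\{j,j'\}}\le\varepsilon$ for some $j\in A$ and $j'\notin A$. This proves (A-5).

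For the last claim, let $A$ consist of one unbuffered workforce, and let $\varepsilon=\sqrt{\ell/\Lambda}$. Assumption 2(a) gives $C\sqrt{\Lambda\ell}+C\ell\ge c\Lambda/\ell$. Hence $\ell\ge c\Lambda^{1/3}$. ∎

## Appendix B. Proofs

### Proof of Proposition 1

For the upper bound, sort $\Omega_j$ into a service dedicated to workforce $j$, and let $\Omega_0$ balk. The order rate is $\lambda_j=\Lambda\mu_jy_j$. Set $k_j=\lceil\Lambda y_j+\sqrt\Lambda\rceil$. The mean $M/M/k$ queue length is at most $\lambda_j/(k_j\mu_j-\lambda_j)\le C\sqrt\Lambda$, and $\mathsf EI_j\le\sqrt\Lambda+1$. In (A-3), $R=0$ and the last term is $O(1)$. Lemma A-1(b) then gives a menu with loss $O(\sqrt\Lambda)$.

For the lower bound, let $j$ be unbuffered. Apply Lemma A-3 with $A=\{j\}$ to the customers who are routed to $j$ and have $h>\eta$. This class is Poisson because routing is static.

Its rate is at least $\Lambda\Pr(\Omega_j')-\ell/\delta$, which is at least $c\Lambda$ unless $\ell\ge c\Lambda$. Any other customer served by $j$ has $h\le\eta$ and hence $r_j>\eta$. So $u\le\ell/\eta$, and also $\mathsf E[Q+I]\le C\ell$. The lemma gives $C\ell\ge c\Lambda/\ell$. ∎

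### Proof of Theorem 1: lower bound

Consider an $m$-service menu. Index balking by $i=0$ and ignore choices with share zero. Let $\beta_i$ be the share of choice $i$, let $z_{ij}$ be the flow from choice $i$ to option $j$, and let $Q_i$ be its number of waiting orders. Write $\bar r_{ij}=\mathsf E[r_j\mid i]$ and $\bar h_i=\mathsf E[h\mid i]$. Dispatch depends on types only through choices, so
$$R=\sum_{i,j}z_{ij}\bar r_{ij},\qquad H=\sum_i\bar h_i\,\mathsf EQ_i.\tag{B-1}$$

**Step 1: each workforce needs its own service.** Let $\zeta=\delta\min_j\Pr(\Omega_j')/(m+1)$. For each workforce $j$, some choice $i(j)$ is made by at least a fraction $1/(m+1)$ of the customers in $\Omega_j'$. This choice satisfies
$$\beta_{i(j)}\ge\zeta,\qquad\bar h_{i(j)}\ge\zeta,\qquad\bar r_{i(j)j'}\ge\zeta\quad(j'\ne j).$$
By (B-1), its total flow to options other than $j$ is at most $\ell/\zeta$.

If $\ell<\zeta^2\Lambda/2$, more than half of its customers are therefore served by $j$. The choices $i(1),\dots,i(J)$ are then distinct, and none of them is balking. Thus $m<J$ forces $\ell\ge\zeta^2\Lambda/2$.

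Now let $m\ge J$. We will fix a small constant $\sigma\le\zeta/2$ and then a large constant $D$. The constants $c,C$ in the rest of this proof depend on neither. Put
$$x=D\ell,\qquad\tau=\sigma\Lambda/\ell,$$
and suppose for contradiction that $x<B_m$. For large $D$, Lemma A-4 gives $x\ge\Lambda^{1/3}$. Since $x<\sqrt\Lambda$, we also have $\ell^2<\Lambda/D^2$, so the conclusion of Step 1 applies.

Call service $i$ *patient* if $\bar h_i<\min\{\zeta,\eta/4\}$. Let $S_i$ consist of the options $j$ with $z_{ij}\ge\tau$, together with option $0$ if $i$ is patient.

For large $D$ we have $\ell/\zeta<\tau\le\zeta\Lambda/2$. Step 1 then gives $S_{i(j)}=\{j\}$. So the family $\mathcal F$ of those $S_i$ that contain at least two options has at most $m-J$ members.

**Step 2: the family is connecting.** Suppose that some component $A$ does not contain $0$. Consider the services with $S_i\cap A\ne\emptyset$. Each has $S_i\subseteq A$ and is therefore not patient. They include $i(j)$ for every $j\in A$.

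Apply Lemma A-3 to the buyers of these services. Their rate is at least $\zeta\Lambda$, and $\mathsf E[Q+I]\le C\ell$ by (B-1). Every exchange belongs to a flow $z_{ij}<\tau$, so $u\le m(J+1)\tau$. Hence
$$m(J+1)\sigma\frac\Lambda\ell+\frac C{D^2}\,\frac\Lambda\ell\ \ge\ c\,\frac\Lambda\ell .$$
This is false when $\sigma$ is small and $D$ is large. So $\mathcal F$ is connecting. If $m=J$, then $\mathcal F$ is empty and we already have a contradiction.

**Step 3: every member has link cost at most $x$.** If $z_{ij}\ge\tau$, then (B-1) gives
$$\bar r_{ij}\le\frac\ell\tau=\frac{x^2}{\sigma D^2\Lambda}\le\frac1{\sigma D^2}.\tag{B-2}$$

Let $S_i\in\mathcal F$, and suppose first that $i$ is not patient. For large $D$, summing (B-2) over $S_i$ gives $\mathsf E[r_{S_i}\mid i]\le x^2/(2\Lambda)$. By Markov's inequality,
$$\Pr\Big(r_{S_i}\le\frac{x^2}\Lambda\Big)\ge\frac{\beta_i}2\ge\frac\tau{2\Lambda}=\frac{\sigma D}{2x}\ge\frac1x .$$
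So $b_{S_i}\le x$.

Suppose next that $i$ is patient, and take $D$ so large that (B-2) is below $\eta/4$. If $S_i$ contained two workforces $j$ and $j'$, then $\mathsf E[h+r_j+r_{j'}\mid i]<\eta$. This contradicts Assumption 2(c). Thus $S_i=\{0,j\}$ for one workforce $j$. Since $\mathsf E[h+r_j\mid i]<\eta$, Assumption 2(b) shows that $j$ is buffered. So $b_{S_i}=\Lambda^{1/3}\le x$.

Steps 2 and 3 give $B_m\le x$, a contradiction. Hence $\ell\ge B_m/D$. ∎

### Proof of Theorem 1: upper bound

For $m<J$, shutting down loses $O(\Lambda)$. Let $m\ge J$, and let $D>1$ be a constant fixed in Step 2. If $DB_m>\sqrt\Lambda$, Proposition 1 gives the bound. Otherwise put
$$x=DB_m,\qquad\gamma=\Lambda/x,\qquad\varepsilon=x^2/\Lambda .$$
Then $\Lambda^{1/3}\le x\le\gamma\le\Lambda^{2/3}$ and $\varepsilon\le1$. By Lemma A-1(b), it suffices to find a sorting, staffing and dispatch for which (A-3) is $O(x)$.

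**Step 1: the tree.** Take a family that attains (3), and mark option $0$ as reached. While some workforce is unreached, choose a set $S$ in the family that contains both reached and unreached options. Make one reached option of $S$ the *parent* of all its unreached options. Say that $S$ *attaches* them, and mark them as reached.

This uses at most $\min\{J,m-J\}$ sets and produces a tree rooted at $0$. Call a workforce *standby* if it is attached by a standby pair, and *ordinary* otherwise. A standby workforce has parent $0$, so all of its descendants are ordinary.

Working up from the leaves, define
$$\gamma_j=2\gamma+2\sum_{j'\text{ a child of }j}\gamma_{j'} .$$
Then $2\gamma\le\gamma_j\le C\gamma$, where $C$ depends only on $J$.

**Step 2: the sorting.** Call a customer *eligible* for a standby pair $\{0,j\}$ if $r_j\le\varepsilon$ and $h\le\varepsilon$. Call her eligible for any other set $S$ if $r_S\le\varepsilon$.

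For each set used, eligible customers arrive at rate at least $D\gamma$. For a standby pair, their share is at least $\varepsilon/M\ge D^3/(Mx)$, which is at least $D/x$ once $D^2\ge M$. For any other set, $b_S\le B_m<\sqrt\Lambda$, so (2) gives a share of at least $1/b_S\ge D/x$.

Create one service for each set $S$ used, with order rate $\sum2\gamma_j$ over the workforces that $S$ attaches. To fill these services, give each customer one of the sets uniformly at random. If she is eligible for it, assign her to its service with the probability that produces the required rate. This is possible once $D\gamma/J\ge2\sum_j\gamma_j$, and we fix $D$ accordingly.

Each remaining customer in $\Omega_j$ goes to core service $j$, or balks if $j=0$. Core service $j$ has rate $\lambda_j=\Lambda\mu_jy_j-O(\gamma)$.

**Step 3: dispatch and staffing.** Each workforce has a first-come-first-served *regular* line, which its core orders join. An order of service $S$ receives a random label $j$ among the workforces attached by $S$, with probability proportional to $\gamma_j$. Orders with label $j$ thus arrive at rate $2\gamma_j$. They are dispatched as follows.

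- If $j$ is ordinary, the order starts service with $j$ when an agent there is idle. Otherwise it joins the regular line of the parent of $j$, or is declined if that parent is $0$.
- If $j$ is standby, the order joins a second line at $j$ that has lower, nonpreemptive priority.

No agent idles while an order waits at that agent's workforce.

For ordinary $j$, set $k_j=\lceil(\lambda_j+\gamma_j)/\mu_j\rceil$. For a standby workforce $n$ with set of descendants $\mathcal N$, let $k_n$ be the smallest integer such that
$$\sum_{j\in\mathcal N\cup\{n\}}k_j\mu_j\ \ge\sum_{j\in\mathcal N\cup\{n\}}(\lambda_j+2\gamma_j)+C_0x.\tag{B-3}$$
The constant $C_0$ is chosen in Step 4. The sum on the right is exactly the order rate into this subtree. For ordinary $j$ we have $k_j\mu_j\le\lambda_j+2\gamma_j$, so $k_n\mu_n\ge\lambda_n+2\gamma_n$. All workforces satisfy $k_j=\Lambda y_j+O(\gamma)$.

**Step 4: drifts and stability.** Let $X_j$ be the number of orders at workforce $j$ minus $k_j$. Let $Q_j$ now denote the number waiting in its regular line. These variables form a Markov chain whose total transition rate is $O(\Lambda)$. Let $\mathcal L$ be its generator.

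The overflow into workforce $j$ from its children has rate at most $\gamma_j-2\gamma$. So in every state, the arrival rate to an ordinary workforce $j$ is
$$\text{at most }k_j\mu_j-\gamma\ \text{ if }X_j\ge0,\qquad\text{at least }k_j\mu_j+\gamma\ \text{ if }X_j<0.\tag{B-4}$$
Its completion rate is at most $k_j\mu_j$, with equality when $X_j\ge0$. Therefore
$$\mathcal LX_j^2\le-2\gamma|X_j|+C\Lambda,\qquad\mathcal LX_j^6\le-6\gamma|X_j|^5+C\Lambda(1+X_j^4),\tag{B-5}$$
where the constants do not depend on $C_0$.

For a standby workforce $n$, define
$$Y=\sum_{j\in\mathcal N}\Big(X_j+\frac{\bar\mu}{2\gamma}X_j^2\Big),\qquad Z=X_n+Y.$$
By (B-3), the drift of $X_n+\sum_{j\in\mathcal N}X_j$ is at most
$$-C_0x+\mu_nI_n+\bar\mu\sum_{j\in\mathcal N}|X_j| .$$
By (B-5), the quadratic terms of $Y$ cancel the last sum and add at most $C\Lambda/\gamma=Cx$. We can thus choose $C_0$ so that
$$\mathcal LZ\le-x+\mu_nI_n .$$

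Each transition changes $Z$ by at most $C(1+\sum_{j\in\mathcal N}|X_j|/\gamma)$. When $I_n>0$ we have $Z=Y-I_n$, so $Z^+I_n\le Y^2/4$. Using the inequality $((z+e)^+)^2\le(z^+)^2+2z^+e+e^2$, we obtain
$$\mathcal L(Z^+)^2\le-2xZ^++\frac{\mu_n}2Y^2+C\Lambda\Big(1+\sum_{j\in\mathcal N}\frac{X_j^2}{\gamma^2}\Big).\tag{B-6}$$

Add the functions $(Z^+)^2$ over standby workforces and $X_j^6$ over ordinary ones. The positive terms in (B-5) and (B-6) have degree at most four in the ordinary $X_j$. So, for fixed $\Lambda$, the drift of this sum is at most $-1$ outside a finite set. The empty state is reachable from every state. By Foster's criterion, the chain has a unique stationary distribution.

**Step 5: queues and idleness.** For ordinary $j$ and integers $z\ge0$, balancing the flows between adjacent levels and using (B-4) gives
$$\Pr(X_j=z+1)\le\frac{k_j\mu_j-\gamma}{k_j\mu_j}\Pr(X_j=z),$$
$$\Pr(X_j=-z-1)\le\frac{k_j\mu_j}{k_j\mu_j+\gamma}\Pr(X_j=-z).$$
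Both ratios are at most $1-c/x$. Hence $\mathsf EX_j^4\le Cx^4$. In particular, $\mathsf EQ_j$ and $\mathsf EI_j$ are $O(x)$.

At a standby workforce $n$, the regular line grows at rate at most $k_n\mu_n-\gamma$. When nonempty, it shrinks at rate $k_n\mu_n$. The same argument gives $\mathsf EQ_n\le Cx$. Flow balance in the subtree and the minimality of $k_n$ give $\mu_n\mathsf EI_n\le C_0x+\mu_n$.

It remains to bound the standby line. We use the following comparison inequality (Glynn and Zeevi 2008). For a chain with bounded rates and nonnegative functions $\psi,\varphi_1,\varphi_2$, the bound $\mathcal L\psi\le-\varphi_1+\varphi_2$ implies $\mathsf E\varphi_1\le\mathsf E\varphi_2$ in steady state.

Since $x\le\gamma$, we have
$$\mathsf EY^2\le C(x^2+x^4/\gamma^2)\le Cx^2\le C\Lambda .$$
Applying the comparison inequality to (B-6) gives $\mathsf EZ^+\le C\Lambda/x=C\gamma$. The mean number of waiting standby orders is therefore at most $\mathsf EX_n^+\le\mathsf EZ^++\mathsf E|Y|\le C\gamma$.

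**Step 6: the loss.** We bound the terms of (A-3) in turn.

- *Mismatch.* Only the small services incur mismatch costs. They have total rate $O(\gamma)$ and cost at most $\varepsilon$ per order. So $R\le C\gamma\varepsilon=Cx$.
- *Waiting in regular lines.* Poisson arrivals see time averages. So every service other than a standby service has mean wait at most $\sum_j(\mathsf EQ_j+1)/(k_j\mu_j)\le Cx/\Lambda$. These services contribute at most $Cx\,\mathsf Eh$ to $H$.
- *Waiting in standby lines.* These customers have $h\le\varepsilon$ and contribute at most $C\gamma\varepsilon=Cx$.
- *Idleness.* This is $O(x)$ by Step 5.
- *Staffing.* By Assumption 1, the last term is at most $C\gamma^2/\Lambda=C\Lambda/x^2\le Cx$.

The total is $O(x)=O(B_m)$. ∎

### Proof of Theorem 2

Theorem 1 gives $L^*\le L_{2J}\le CB_{2J}$. For the lower bound, take any mechanism and let $x=D\ell$. By Lemma A-4, $x\ge\Lambda^{1/3}$ when the constant $D\ge1$ is large. Suppose $x<B_{2J}$.

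Let $A$ be the set of workforces that cannot be reached from $0$ through pairs of link cost at most $x$. If $A$ were empty, a spanning tree of $J$ such pairs would give $B_{2J}\le x$. So $A$ is nonempty. It contains no buffered workforce, because standby pairs have link cost $\Lambda^{1/3}\le x$.

Every pair with $j\in A$ and $j'\notin A$ has link cost above $x$. Hence $\Pr(r_{\{j,j'\}}\le x^2/\Lambda)<1/x$. Apply (A-5) with $\varepsilon=x^2/\Lambda$. Since $\ell\le x\le\Lambda/x$, its left side is at most $C\Lambda/x$. Thus
$$\frac{C\Lambda}{D\ell}\ge\frac{c\Lambda}\ell,$$
where $c$ and $C$ do not depend on $D$. This is false for large $D$. Hence $\ell\ge B_{2J}/D$. ∎

### Proofs of Corollaries 1–3

We use three direct consequences of the definitions. The first two concern sets that are not standby pairs.

(i) If $r_S$ is bounded away from zero, then $b_S=\Theta(\Lambda^{1/2})$.

(ii) If $\Pr(r_S\le\varepsilon)=\Theta(\varepsilon^d)$ as $\varepsilon\to0$, with $d\ge1$, then $b_S=\Theta(\Lambda^{d/(2d+1)})$. The upper bound on the probability alone gives the lower bound on $b_S$.

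(iii) A connecting family satisfies $\sum_S(|S|-1)\ge J$.

**Corollary 1.** Number the workforces so that $\mu_1<\dots<\mu_J$. The net values $s_1,\dots,s_J,s_0$ are affine in $h$ with strictly increasing slopes. Together with the bounded density, this gives Assumption 2(a).

By Assumption 1, workforces $1,\dots,J$ are best on consecutive intervals of positive length. So workforce $1$ is the unique best option at $h=0$. By continuity, Assumptions 2(b) and 2(c) hold, and only workforce $1$ is buffered.

No three options are best at the same $h$. Otherwise the one with the middle slope would be a workforce that is best at a single point. By compactness and (i), every set of three or more options has link cost $\Theta(\Lambda^{1/2})$. By (iii), $B_m=\Theta(\Lambda^{1/2})$ for $J\le m<2J$.

The standby pair $\{0,1\}$ and the pairs $\{j,j+1\}$, for $1\le j<J$, form a connecting family of size $J$. By (ii) with $d=1$, all have link cost $\Theta(\Lambda^{1/3})$. The construction in the proof of Theorem 1 applies to this family, with $B_m$ replaced by its largest link cost, and it declines no order. ∎

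**Corollary 2.** Each difference of net values is a nonconstant affine function of $(V,\theta)$, and $\theta_0>0$. So Assumption 2 holds. Number the workforces by speed. As above, no three workforces are best at the same point. Every set with three workforces therefore has link cost $\Theta(\Lambda^{1/2})$. This includes every set of four or more options.

For a triple $S=\{0,j,j'\}$, the event $r_S\le\varepsilon$ implies $|s_j|\le\varepsilon$ and $|s_{j'}|\le\varepsilon$. This region has area $O(\varepsilon^2)$, so $b_S\ge c\Lambda^{2/5}$. If $j'=j+1$, all three options are best at an interior point of the rectangle, so $b_S=\Theta(\Lambda^{2/5})$. Each pair $\{0,j\}$ is best along an interior segment and has link cost $\Theta(\Lambda^{1/3})$.

By (iii), a connecting family of fewer than $J/2$ sets contains a set of at least four options. One of fewer than $J$ sets contains a set of at least three. This gives the lower bounds.

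For the upper bounds, use either the $\lceil J/2\rceil$ sets $\{0,1,2\},\{0,3,4\},\dots$, ending with $\{0,J\}$ when $J$ is odd, or the $J$ pairs $\{0,j\}$. ∎

**Corollary 3.** The vector $(s_1,\dots,s_J)$ has bounded support and a bounded density, and this density is bounded below near the origin. Together with $\theta_0>0$, this gives Assumption 2.

The event $r_S\le\varepsilon$ confines $|S|-1$ independent linear forms to $[-\varepsilon,\varepsilon]$. Its probability is thus $O(\varepsilon^{|S|-1})$.

For a matching lower bound, fix $j_0\in S$, taking $j_0=0$ if $0\in S$. If $j_0\ne0$, let $s_{j_0}$ range over a small fixed positive interval. Let the other members of $S$ have net values in $[s_{j_0}-\varepsilon,s_{j_0}]$. Let the workforces outside $S$ have net values in a small fixed negative interval. On this event $r_S\le\varepsilon$, and its probability is at least $c\varepsilon^{|S|-1}$.

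So (ii) holds with $d=|S|-1$. By (iii), a connecting family of at most $m-J$ sets has a member with $|S|-1\ge\lceil J/(m-J)\rceil$. To attain this value, split the workforces into at most $m-J$ groups of at most that size and add option $0$ to each group. ∎

### Proof of Theorem 3

The objective and the boundedness of types enter the preceding proofs only through Lemma A-1. The other steps need only integrable types. We supply a replacement for each part of that lemma.

Fix $\xi$ and a mechanism. Write the expected utility of type $t\xi$ as $U(t)=t\,a(t)-p(t)$, where $p(t)$ is the expected payment. Incentive compatibility along this ray makes $U$ convex, with $U'=a$ almost everywhere. Integrating by parts against the Pareto density, and then averaging over $\xi$, gives
$$\text{profit}=\Phi-\Lambda\,\mathsf E\,U(1).\tag{B-7}$$
Since $U(1)\ge0$, all lower bounds follow.

For the upper bound with $m\ge J$, take the arrangement constructed for Theorem 1. Its balking share is bounded away from zero, because $\Pr(\Omega_0)>0$ and the small services have vanishing shares. The effective type is a positive multiple of the true type. So the transport argument of Lemma A-1(b), with $p_0=0$, gives a menu with $\Lambda\bar\pi-\Phi\le CB_m$. By (B-7), it remains to show that $\Lambda\,\mathsf E\,U(1)\le CB_m$.

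Let $q_i=\sum_jq_{ij}$ be the probability that an order of service $i$ is served. Every service in the construction has $W_i\le Cq_i$. Indeed, a service that can decline orders serves its accepted orders immediately. Every other service has $q_i=1$ and a bounded mean lead time, by the queue bounds above and Little's law. Since $\xi$ is bounded, $|a(t)|\le Cq(t)$, where $q(t)$ is the service probability chosen by type $t\xi$.

The balking share is bounded away from zero, so some customer with $t\le C$ prefers balking to every service. Hence $p_i\ge-Cq_i$ for all $i$. For $t\in[1,1+\delta_0]$ it follows that $U(t)\le Cq(t)$, and
$$U(1)\le U(t)+C\int_1^{1+\delta_0}q(z)\,dz.$$
Averaging over such $t$ gives $U(1)\le C\int_1^{1+\delta_0}q(z)\,dz$. The density of $t$ is bounded below on this interval, so
$$\mathsf E\,U(1)\le C\Pr(t\le1+\delta_0\text{ and the customer is served}).$$
Each such customer incurs a mismatch cost of at least $\delta_0$. The last probability is therefore at most $R/(\delta_0\Lambda)\le CB_m/\Lambda$. ∎
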